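# How Many Reweightings Are Needed? The Optimal Iteration–Measurement Trade-off of Reweighted ℓ₂/ℓ₁ Recovery for Long Blocks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each iteration of reweighted ℓ₂/ℓ₁ minimization costs one convex program. We determine how many measurements $j$ iterations need when the sensing matrix and the reweighting rule are both chosen optimally. The setting is exact recovery of real signals from noiseless measurements, with long blocks of equal length and worst-case amplitudes. If each of the $L$ blocks is non-zero independently, with a known probability $p_i$, the critical undersampling ratio is**

$$\delta_j(\mathbf p)=1-\frac1L\sum_{i=1}^L(1-p_i)^{2^j/(2^j-1)}.$$

**Above this ratio, a Gaussian matrix and an explicit square-root update of the weights succeed with high probability, once the block length exceeds a constant independent of $L$. Below it, every sensing matrix and every regular rule fail with high probability on a suitable Gaussian mixture. Regularity is a continuity and non-degeneracy condition on the weights, which the proposed rule satisfies. Thus each additional reweighting asymptotically halves the gap to the Wu–Verdú limit, and no regular rule closes it faster.**

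***Index Terms*—A priori information, block sparsity, compressed sensing, iterative reweighted ℓ₂/ℓ₁ minimization, phase transition.**

## I. Introduction

Compressed sensing recovers a structured signal $\bar{\mathbf x}\in\mathbb R^N$ from $M<N$ measurements $\mathbf y=\mathbf A\bar{\mathbf x}$. In the block sparse model, $\bar{\mathbf x}$ consists of $L$ blocks $\bar{\mathbf u}_1,\dots,\bar{\mathbf u}_L\in\mathbb R^d$, of which a fraction $\epsilon$ is non-zero. A standard decoder is the weighted program

$$\min_{\mathbf x}\ F_{\boldsymbol\omega}(\mathbf x)=\sum_{i=1}^L\omega_i\|\mathbf u_i\|\quad\text{s.t.}\quad\mathbf A\mathbf x=\mathbf y.\tag{1}$$

Its phase transition for equal weights and Gaussian $\mathbf A$ is known [2], [3]. For long blocks it lies at $M/N=2\epsilon-\epsilon^2$, well above the information-theoretic limit $\epsilon$ [4].

Zeinalkhani and Banihashemi [1] proposed solving (1) repeatedly, with weights computed from the previous solution. Their algorithms are block versions of reweighted ℓ₁ minimization [5] and iterative support detection [6]. In their experiments, long blocks bring the performance near the limit of [4], and a few iterations give most of the gain. Fast-decaying block norms slow down support detection, and even unreliable a priori information helps. Their theorems concern a single program with fixed weights, and they suggest studying other reweighting strategies.

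These observations raise a question: *given a priori information and a budget of $j$ programs, how many measurements does the best strategy need?*

The closest results we know are the following.

- For one program and Gaussian matrices, Daei, Haddadi and Amini [7], [8] derived optimal weights from a priori information.
- For two programs and scalar signals, Khajehnejad *et al.* [9] proved a strict improvement over the ℓ₁ threshold, under conditions on the amplitude density at zero. They did not determine the new threshold.
- Sufficient conditions for truncated programs appear in [6] and, for joint sparsity, in [10].
- State evolution shows that James–Stein message passing approaches the limit $\epsilon$ for long blocks [3]. Message passing with the log-sum penalty is studied in [11]. These analyses do not count weighted programs.

Here we answer the question for long blocks, for every $j$ and every vector $\mathbf p$ of a priori probabilities. Theorem 1 attains $\delta_j(\mathbf p)$ for arbitrary amplitudes, with the same Gaussian matrix in all iterations. Theorem 2 shows that no matrix and no regular scheme can improve on it by more than $1/d$ for worst-case amplitudes. A regular scheme may know $\mathbf A$ and use unlimited computation. Theorem 3 shows that our algorithm is itself regular, so the two bounds concern the same class.

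Section II gives the definitions and Section III the background. Section IV contains the algorithm and the three theorems. Section V evaluates the trade-off, and Section VI concludes.

## II. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, and $\mathcal N(\mathbf A)$ and $\operatorname{row}(\mathbf A)$ for the null space and row space. The support of a vector is the set of its non-zero blocks. For a set $Z$ of blocks, $\mathbf A_Z$ consists of the corresponding columns. Throughout,

$$N=Ld,\qquad\delta=M/N,\qquad J=(1-\delta)L,$$

$$\lambda_i=(1-p_i)^{2^j/(2^j-1)},\qquad\Lambda=\sum_i\lambda_i=(1-\delta_j(\mathbf p))L.$$

*Definition 1:* A random vector $\bar{\mathbf x}$ is a *$\mathbf p$-signal* if the events $\{\bar{\mathbf u}_i\ne\mathbf 0\}$ are independent and have probabilities $p_i$. The non-zero blocks may have any joint distribution. Signals are independent of the matrix and of any randomness in the decoder.

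*Definition 2:* A *$j$-iteration scheme* for $\mathbf A$ consists of Borel maps $\boldsymbol\omega^{(1)},\dots,\boldsymbol\omega^{(j)}$ from the range of $\mathbf A$ to $[0,\infty)^L$, with $\boldsymbol\omega^{(1)}$ constant. It *reaches* $\bar{\mathbf x}$ in iteration $t$ if $\bar{\mathbf x}$ is a minimizer of (1) for $\mathbf y=\mathbf A\bar{\mathbf x}$ and $\boldsymbol\omega=\boldsymbol\omega^{(t)}(\mathbf y)$.

Earlier iterates are functions of $\mathbf y$, so this covers rules that use them. Some restriction is necessary, since otherwise $\boldsymbol\omega^{(2)}$ could find the support by exhaustive search and vanish on it.

*Definition 3:* A scheme is *regular* if the following holds for each $t\le j$, each support $S$, and Lebesgue-almost every $\bar{\mathbf x}$ with support $S$ (meaning $\bar{\mathbf x}=\mathbf 0$ if $S=\emptyset$). If $\bar{\mathbf x}$ is not reached before iteration $t$, then:

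- (R1) $\boldsymbol\omega^{(t)}$ is continuous at $\mathbf A\bar{\mathbf x}$.
- (R2) $\mathbf A_Z$ is injective, where $Z=\{i:\omega_i^{(t)}(\mathbf A\bar{\mathbf x})=0\}$.

Condition (R2) says that the solution set of (1) is bounded. Condition (R1) imposes no modulus of continuity, and it allows hard thresholds that are almost never hit exactly.

## III. Background

A feasible $\hat{\mathbf x}$ minimizes (1) if and only if there is a *certificate* $\mathbf v\in\operatorname{row}(\mathbf A)$ with

$$\|\mathbf v_i\|\le\omega_i\ \text{ for all }i,\qquad\mathbf v_i=\omega_i\hat{\mathbf u}_i/\|\hat{\mathbf u}_i\|\ \text{ if }\hat{\mathbf u}_i\neq\mathbf 0.\tag{2}$$

We use three further standard facts.

*Fact 1 (Gordon [12]; see [13, Thm. 9.21]):* Let $\Omega$ be a closed subset of the unit sphere of $\mathbb R^N$, and let $\mathbf g$ be standard Gaussian. Suppose $\mathbb E\sup_{\mathbf w\in\Omega}\langle\mathbf g,\mathbf w\rangle<\sqrt k-1-s$ with $s>0$. Then a uniformly random subspace of codimension $k$ misses $\Omega$ with probability at least $1-e^{-s^2/2}$.

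*Fact 2 (McDiarmid [14]):* Suppose a function of at most $L$ independent variables changes by at most $c$ when one variable changes. Then it exceeds its mean by at least $s$ with probability at most $e^{-2s^2/(c^2L)}$. The same holds for the lower tail.

*Fact 3:* If (1) has a unique minimizer $\hat{\mathbf x}$ at $(\boldsymbol\omega,\mathbf y)$, then minimizers for feasible data $(\boldsymbol\omega_k,\mathbf y_k)\to(\boldsymbol\omega,\mathbf y)$ converge to $\hat{\mathbf x}$.

Indeed, uniqueness makes $F_{\boldsymbol\omega}(\mathbf x)+\|\mathbf A\mathbf x\|$ a norm. Comparison with the feasible point $\hat{\mathbf x}+\mathbf A^+(\mathbf y_k-\mathbf y)$ then shows that the minimizers are bounded and that their limit points are optimal.

By Fact 3, an algorithm of the kind considered in [1] is regular under a simple condition. For almost every signal, up to the iteration that reaches it, the programs should have unique solutions and the update rule should be continuous at the iterates encountered.

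## IV. Optimal Iterative Reweighting

### A. The Square-Root Algorithm

**Algorithm 1: Square-root reweighted ℓ₂/ℓ₁ minimization**

**Inputs:** $\mathbf A$, $\mathbf y$, $\mathbf p$ and $j$, with $\delta_j(\mathbf p)<\delta<1$.

1. Initialization: set $\omega_i^{(1)}=\sqrt{\lambda_iJ/\Lambda}$.
2. For $t=1,\dots,j$:
   - (a) Reconstruction: let $\hat{\mathbf x}^{(t)}$ minimize (1) with weights $\boldsymbol\omega^{(t)}$.
   - (b) Support detection: order the blocks of positive weight by increasing *score* $\|\hat{\mathbf u}_i^{(t)}\|/(1-\omega_i^{(t)})$. Along this order, assign numbers $f_i$ of the form $1,\dots,1,f,0,\dots,0$, with $f\in[0,1]$, so that $\sum_if_i\omega_i^{(t)}=J$. Set $f_i=0$ on the other blocks.
   - (c) Weight update: set $\omega_i^{(t+1)}=\sqrt{f_i\omega_i^{(t)}}$.

**Output:** an iterate with the fewest non-zero blocks.

Ties are broken in any Borel manner. By induction, all weights lie in $[0,1)$ and their squares sum to $J$. In particular $\sum_i\omega_i^{(t)}\ge J$, so Step (b) is possible.

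Removing the penalty from large entries is the idea of [6], which also considers prescribing their number. The score, the amount removed and the square root are chosen here to match Lemma 2 below.

### B. A Sufficient Number of Measurements

Fix $\bar{\mathbf x}$ with support $S$. Choose unit vectors $\mathbf e_i$, independently of $\mathbf A$, with $\bar{\mathbf u}_i=\|\bar{\mathbf u}_i\|\mathbf e_i$. For $\mathbf w\in\mathbb R^N$, let $\mathbf w_i^\perp$ be the component of $\mathbf w_i$ orthogonal to $\mathbf e_i$. Put $h=2d^{-1/4}$.

*Lemma 1:* Let $\mathbf A$ have i.i.d. centered Gaussian entries. With probability at least $1-2e^{-L}$, all $\boldsymbol\eta\in\mathcal N(\mathbf A)$ and all $\mathbf v\in\operatorname{row}(\mathbf A)$ satisfy

$$\sum_i\|\boldsymbol\eta_i^\perp\|\ge(\sqrt\delta-h^2)\sqrt L\,\|\boldsymbol\eta\|,\qquad\sum_i\|\mathbf v_i^\perp\|\ge(\sqrt{1-\delta}-h^2)\sqrt L\,\|\mathbf v\|.\tag{3}$$

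*Proof:* The two subspaces are uniformly distributed, with codimensions $k=M$ and $k=N-M$. Let $\Omega$ consist of the unit vectors with $\sum_i\|\mathbf w_i^\perp\|\le(\sqrt{k/N}-h^2)\sqrt L$. For $\mathbf w\in\Omega$, the Cauchy–Schwarz inequality gives

$$\langle\mathbf g,\mathbf w\rangle\le\sqrt d\sum_i\|\mathbf w_i^\perp\|+\Big(\sum_i\big[(\|\mathbf g_i^\perp\|-\sqrt d)_+^2+\langle\mathbf g_i,\mathbf e_i\rangle^2\big]\Big)^{1/2}.$$

The variable $\|\mathbf g_i^\perp\|$ has mean at most $\sqrt d$ and variance at most $1$. The expected supremum is therefore at most $\sqrt k-4\sqrt L+\sqrt{2L}$. Apply Fact 1 with $s=1.5\sqrt L$. ∎

Assume from now on that $\gamma\le\delta\le1-\gamma$, $0<\mu\le1/4$ and $h\le\mu\sqrt\gamma/4$. If $\mathbf x\ne\bar{\mathbf x}$ is feasible, then $(\mathbf x-\bar{\mathbf x})_i^\perp=\mathbf 0$ wherever $\mathbf u_i=\mathbf 0$. Hence (3) and Cauchy–Schwarz imply

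$$|\operatorname{supp}\mathbf x|\ge(\delta-2h^2)L.\tag{4}$$

The next lemma describes an incorrect solution as a soft-thresholded noisy signal. Such descriptions are familiar from message passing [3]. This one follows deterministically from (3), so the weights may depend on $\mathbf A$ in any way.

*Lemma 2:* Assume (3). Let $0\le\omega_i\le1-\mu$ and $\sum_i\omega_i^2=J$, and let $\hat{\mathbf x}\neq\bar{\mathbf x}$ minimize (1). Then there is $\tau>0$ such that, with $R_i=\sqrt{1+\|\bar{\mathbf u}_i\|^2/\tau^2}$,

$$\|\hat{\mathbf u}_i\|/\tau=R_i-\omega_i+\Delta_i,\qquad\sum_i\Delta_i^2\le25h^2L,\tag{5}$$

$$\sum_i\omega_i/R_i\le J+7hL.\tag{6}$$

*Proof:* Let $\boldsymbol\eta=\hat{\mathbf x}-\bar{\mathbf x}$, and let $\mathbf v$ satisfy (2). At least $J/(1-\mu)^2\ge J+2\mu\gamma L$ weights are positive. By (4), one of them belongs to a non-zero block of $\hat{\mathbf x}$. Thus $\mathbf v\ne\mathbf 0$.

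*Reduction to the plane.* Write $[\mathbf w_i]=(\langle\mathbf w_i,\mathbf e_i\rangle,\|\mathbf w_i^\perp\|)\in\mathbb R^2$. This map preserves norms. Define $\mathbf z,\mathbf g,\mathbf b\in\mathbb R^{2L}$ by

$$\mathbf z_i=[\boldsymbol\eta_i],\qquad\mathbf g_i=[\mathbf v_i],\qquad\mathbf b_i=(0,1).$$

We have $\boldsymbol\eta_i^\perp=\hat{\mathbf u}_i^\perp$. If this vector is non-zero, $\mathbf v_i^\perp$ is a non-negative multiple of it. Therefore $\langle\mathbf z,\mathbf g\rangle=\langle\boldsymbol\eta,\mathbf v\rangle=0$.

Let $c_1,c_2$ be the cosines of the angles that $\mathbf b$ makes with $\mathbf z$ and $\mathbf g$. By (3), $c_1\ge\sqrt\delta-h^2>0$ and $c_2\ge\sqrt{1-\delta}-h^2>0$. Projecting $\mathbf b$ on these two orthogonal vectors gives $\tau,\theta>0$ with

$$\mathbf b=\mathbf z/\tau+\theta\mathbf g+\mathbf r,\qquad\|\mathbf r\|^2=(1-c_1^2-c_2^2)L\le3h^2L.$$

Since $\theta\|\mathbf g\|=c_2\sqrt L$ and $c_2^2\le1-c_1^2$,

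$$\sqrt J-h^2\sqrt L\le\theta\|\mathbf g\|\le\sqrt J+\sqrt2\,h\sqrt L.\tag{7}$$

Put $\mathbf q_i=(\|\bar{\mathbf u}_i\|/\tau,1)$, which has norm $R_i$. Then

$$\mathbf q_i-\mathbf r_i=[\hat{\mathbf u}_i]/\tau+\theta\mathbf g_i.\tag{8}$$

By (2), $\theta\mathbf g_i$ is the projection of $\mathbf q_i-\mathbf r_i$ on the centered disc of radius $\theta\omega_i$.

*The value of $\theta$.* Let $\theta'=\min\{\theta,1+\mu\}$. Since $\theta'\omega_i\le1\le R_i$,

$$\theta\|\mathbf g_i\|=\min\{\|\mathbf q_i-\mathbf r_i\|,\theta\omega_i\}\ge\theta'\omega_i-\|\mathbf r_i\|.$$

Hence

$$\theta'\sqrt J\le\theta\|\mathbf g\|+\|\mathbf r\|\le\sqrt J+3.2h\sqrt L<(1+\mu)\sqrt J,$$

so $\theta'=\theta$. Combining this with $\|\mathbf g\|\le\sqrt J$ and the lower bound in (7) gives $|\theta-1|\sqrt J\le3.2h\sqrt L$.

*Conclusion.* The vector $\mathbf r'=\mathbf r+(\theta-1)\mathbf g$ has norm at most $5h\sqrt L$, and (8) becomes $\mathbf q_i-\mathbf r_i'=[\hat{\mathbf u}_i]/\tau+\mathbf g_i$. So $\mathbf g_i$ is the projection of $\mathbf q_i-\mathbf r'_i$ on the disc of radius $\omega_i$, and $\|\hat{\mathbf u}_i\|/\tau$ is its distance from that disc.

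For $\mathbf q_i$ itself, the projection is $\omega_i\mathbf q_i/R_i$ and the distance is $R_i-\omega_i$. Both maps are 1-Lipschitz. Comparing distances proves (5). Comparing the second coordinates of the projections gives

$$\sum_i\omega_i/R_i\le\langle\mathbf b,\mathbf g\rangle+5hL\le c_2\sqrt{LJ}+5hL\le J+7hL.\qquad∎$$

*Lemma 3:* Under the assumptions of Lemma 2, Step (b) removes little weight from zero blocks:

$$\sum_{i\notin S}(1-f_i)\omega_i\le\xi L,\qquad\xi=9(h/\mu)^{2/3}.$$

*Proof:* Let $\zeta=3(h/\mu)^{2/3}$. Let $H$ be the set of positive-weight blocks with score above $(1+\zeta)\tau$.

If $i\in H\setminus S$, then $R_i=1$, and (5) gives $\Delta_i>\zeta\mu$. Thus $|H\setminus S|\le25h^2L/(\zeta\mu)^2$.

If $\omega_i>0$ and $i\notin H$, then (5) gives $R_i\le1+\zeta+|\Delta_i|$, so $\omega_i\le\omega_i/R_i+\zeta+|\Delta_i|$. By (5) and (6), these blocks have total weight at most $J+(\zeta+12h)L$. They come first in the order, so they lose at most $(\zeta+12h)L$ of it.

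The two contributions sum to at most $\xi L$, because $12h\le3h/\mu\le\zeta$. ∎

*Theorem 1:* Let $j\ge1$ and $0<\gamma<1/2$. Suppose that

$$\delta_j(\mathbf p)+\gamma\le\delta\le1-\gamma,\qquad d\ge16^{j+1}(216j)^6\gamma^{-19},\qquad L>8j\gamma^{-3/2}.$$

Let $\mathbf A$ have i.i.d. centered Gaussian entries. Then, for every $\mathbf p$-signal, Algorithm 1 outputs $\bar{\mathbf x}$ with probability at least $1-3e^{-\gamma^2L/32}$.

*Proof:* Outline: while the iterates are incorrect, almost all zero blocks keep their weights, which grow under the square root. After $j$ updates, their squares would sum to more than $J$.

Put $a=J/\Lambda\in[\gamma,1-\gamma]$ and $\mu=\gamma2^{-j}$. For $t\le j$ we have $\omega_i^{(t)}\le(1-\gamma)^{2^{-t}}\le1-\mu$. The bound on $d$ gives $h\le\mu\sqrt\gamma/4$ and $\xi\le\gamma^{5/2}/(24j)$.

Let $I=\{i:\lambda_i\ge\gamma/8\}$ and $Y=\sum_{i\in I\setminus S}\lambda_i^{2^{-j}}$. Since $1-p_i=\lambda_i^{1-2^{-j}}$,

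$$\mathbb EY=\sum_{i\in I}\lambda_i\ge\Lambda-\gamma L/8.$$

Also $\mathbb E|S|\le\delta_j(\mathbf p)L$. Apply Fact 2, and apply Lemma 1 conditionally on $\bar{\mathbf x}$. With the stated probability, (3) holds together with

$$Y\ge\Lambda-\gamma L/4,\qquad|S|\le(\delta-7\gamma/8)L.$$

By (4), $\bar{\mathbf x}$ is then the unique sparsest feasible vector. It suffices to show that some iterate equals it.

Suppose that none does. Call a block *intact* as long as it has always received $f_i=1$. An intact block has $\omega_i^{(t)}=(a\lambda_i)^{2^{-t}}$, which is at least $\gamma/3$ if $i\in I$. Each iteration has at most one fractional $f_i$. By Lemma 3, at most $1+3\xi L/\gamma$ blocks of $I\setminus S$ therefore cease to be intact per iteration. Consequently,

$$J=\sum_i\big(\omega_i^{(j+1)}\big)^2\ge\sqrt a\,Y-j(1+3\xi L/\gamma)>\sqrt a\,Y-\gamma^{3/2}L/4.$$

On the other hand, $J=\sqrt a\sqrt{J\Lambda}$ and $\Lambda-\sqrt{J\Lambda}\ge(\Lambda-J)/2\ge\gamma L/2$. Hence

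$$\sqrt a\,Y-J\ge\sqrt a\,\big(\Lambda-\sqrt{J\Lambda}-\gamma L/4\big)\ge\gamma^{3/2}L/4,$$

a contradiction. ∎

### C. A Necessary Number of Measurements for Every Matrix

We first bound the dimension of any affine space that is likely to contain a certificate for randomly placed blocks. The proof uses a leave-one-out resolvent calculation of the kind familiar from multiuser detection [15]. Inverse Gram matrices of random subframes, which appear in it, are studied in [16].

*Lemma 4:* Let $|U|\le L$ and $0<\beta\le1$. Let $T\subseteq U$ contain each $i$ independently with probability $\pi_i$. Let $\mathbf e_i$ be independent uniform unit vectors in $\mathbb R^d$, independent of $T$. Let $E\subseteq(\mathbb R^d)^U$ be a fixed affine space whose dimension $D$ satisfies

$$D/d\le\sum_{i\in U}(2\pi_i-\pi_i^2)-\beta L.$$

Then, with probability at least $1-e^{-\beta^4L/512}$, no $\mathbf v\in E$ has both $\|\mathbf v_i\|\le1$ on $U$ and $\mathbf v_i=\mathbf e_i$ on $T$.

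*Proof:* We may assume that $K=\{\mathbf v\in E:\max_i\|\mathbf v_i\|\le1\}$ is non-empty. Put

$$\Phi=\min_{\mathbf v\in K}\sum_{i\in T}\|\mathbf v_i-\mathbf e_i\|^2.$$

Changing one pair $(1_{i\in T},\mathbf e_i)$ changes $\Phi$ by at most $4$. By Fact 2, it suffices to prove $\mathbb E\Phi\ge\beta^2L/8$.

Let $\nu=\beta/4$ and $s_i^2=\pi_i(1-\pi_i)+\nu\le1$. Multiplying block $i$ by $s_i$ turns $E$ into a space $\{\mathbf v^0+\mathbf B^\top\mathbf c:\mathbf c\in\mathbb R^D\}$, where $\mathbf B\mathbf B^\top=\mathbf I$ and $\mathbf B\mathbf v^0=\mathbf 0$. Define

$$\mathbf G=(\nu\mathbf I+\mathbf B_T^\top\mathbf B_T)^{-1},\qquad\mathbf Q=(\nu\mathbf I+\mathbf B_T\mathbf B_T^\top)^{-1},$$

$$\mathbf X_i=\mathbf B_i^\top(\nu\mathbf I+\mathbf B_{T\setminus i}\mathbf B_{T\setminus i}^\top)^{-1}\mathbf B_i,\qquad\phi_i=\tfrac1d\,\mathbb E\operatorname{tr}(\mathbf I+\mathbf X_i)^{-1}>0.$$

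The matrix $\mathbf X_i$ is independent of the event $\{i\in T\}$. For $i\notin T$ we have $\mathbf B_i^\top\mathbf Q\mathbf B_i=\mathbf X_i$. For $i\in T$, the matrix inversion lemma gives

$$\mathbf I-\mathbf B_i^\top\mathbf Q\mathbf B_i=(\mathbf I+\mathbf X_i)^{-1}=\nu\mathbf G_{ii}.$$

*An upper bound from $\Phi$.* Let $\mathbf w=(s_i\mathbf e_i-\mathbf v_i^0)_{i\in T}$. Testing with the rescaled minimizer in the definition of $\Phi$ gives

$$\mathbf w^\top\mathbf G\mathbf w=\min_{\mathbf c}\big\{\|\mathbf c\|^2+\nu^{-1}\|\mathbf B_T^\top\mathbf c-\mathbf w\|^2\big\}\le\sum_is_i^2+\Phi/\nu.$$

The $\mathbf e_i$ are independent and centered, with covariance $\mathbf I/d$. Taking expectations and dropping the non-negative contribution of $\mathbf v^0$ gives

$$\sum_is_i^2\pi_i\phi_i/\nu\le\sum_is_i^2+\mathbb E\Phi/\nu.\tag{9}$$

*A lower bound on $D$.* Since $\sum_i\mathbf B_i\mathbf B_i^\top=\mathbf I$,

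$$D=\nu\operatorname{tr}\mathbf Q+\sum_{i\in T}\operatorname{tr}\mathbf B_i^\top\mathbf Q\mathbf B_i\ge\nu\sum_{i\notin T}\operatorname{tr}\mathbf X_i+\sum_{i\in T}\big(d-\operatorname{tr}(\mathbf I+\mathbf X_i)^{-1}\big).$$

Jensen's inequality gives $\mathbb E\operatorname{tr}\mathbf X_i/d\ge1/\phi_i-1$. Using also $\nu/\phi_i\ge2\pi_i-\pi_i^2\phi_i/\nu$, and then (9), we obtain

$$\begin{aligned}
D/d&\ge\sum_i\big[(1-\pi_i)(\nu/\phi_i-\nu)+\pi_i(1-\phi_i)\big]\\
&\ge\sum_i\big[\pi_i+2\pi_i(1-\pi_i)-\nu-s_i^2\pi_i\phi_i/\nu\big]\\
&\ge\sum_i(2\pi_i-\pi_i^2)-2\nu L-\mathbb E\Phi/\nu.
\end{aligned}$$

Thus $\mathbb E\Phi\ge\nu(\beta-2\nu)L=\beta^2L/8$. ∎

*Theorem 2:* Let $j\ge1$, $0<\gamma\le1$ and

$$\delta\le\delta_j(\mathbf p)-1/d-\gamma.$$

Take any $M\times N$ matrix and any regular $j$-iteration scheme for it. The pair may be random, provided it is jointly measurable and almost surely regular. Then there is a $\mathbf p$-signal that the scheme reaches with probability at most $3j\,e^{-\gamma^4L/8192}$. Its blocks are independent, and each is a mixture of zero and $j$ centered isotropic Gaussians.

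*Proof:* Outline: we build the signal in $j$ layers. Layer $t$ is too weak to affect the weights of iteration $t$ appreciably, but it contains enough blocks to defeat that iteration.

*The layers.* For $t=1,\dots,j$, put each still unused block $i$ into layer $t$ independently with probability

$$\pi_{i,t}=1-\lambda_i^{2^{-t}}.$$

Let $S_t$ be the union of the first $t$ layers, with $S_0=\emptyset$. For $t\ge1$ we have $\mathbb P(i\notin S_t)=\lambda_i^{1-2^{-t}}$. Hence $\mathbb P(i\in S_j)=p_i$, and for every $t$,

$$\mathbb E\sum_{i\notin S_{t-1}}(1-\pi_{i,t})^2=\Lambda.\tag{10}$$

Attach an independent standard Gaussian vector to each block, and let $\mathbf e_i$ be its direction. Let $\mathbf z^{(t)}$ consist of these vectors on layer $t$ and of zeros elsewhere. We choose constants $\sigma_t>0$ successively, and put

$$\bar{\mathbf x}^{(0)}=\mathbf 0,\qquad\bar{\mathbf x}^{(t)}=\bar{\mathbf x}^{(t-1)}+\sigma_t\mathbf z^{(t)}.$$

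Let $\mathcal F_t$ be the event that $\bar{\mathbf x}^{(t)}$ is not reached in iterations $1,\dots,t$, so that $\mathbb P(\mathcal F_0)=1$. With $\alpha=e^{-\gamma^4L/8192}$, it suffices to choose $\sigma_t$ so that $\mathbb P(\mathcal F_t)\ge\mathbb P(\mathcal F_{t-1})-3\alpha$.

Given its support, $\bar{\mathbf x}^{(t-1)}$ is zero or has a density. Hence, almost surely on $\mathcal F_{t-1}$, (R1) and (R2) hold at this signal for iterations $1,\dots,t$. Put $\boldsymbol\omega=\boldsymbol\omega^{(t)}(\mathbf A\bar{\mathbf x}^{(t-1)})$. Let $\mathcal C_t$ be the event that some $\mathbf v\in\operatorname{row}(\mathbf A)$ satisfies

$$\|\mathbf v_i\|\le\omega_i\ \text{ for all }i,\qquad\mathbf v_i=\omega_i\mathbf e_i\ \text{ for }i\in S_t.\tag{11}$$

*A certificate is unlikely.* Work on $\mathcal F_{t-1}$. Let $Z$ be the zero set of $\boldsymbol\omega$, and put $S'=S_{t-1}\setminus Z$ and $U=(S_{t-1}\cup Z)^c$. By (R2), the space

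$$V=\{\mathbf v\in\operatorname{row}(\mathbf A):\mathbf v_Z=\mathbf 0\}$$

has dimension at most $M-|Z|d$. Let $W$ be its image under restriction to $S'$.

Suppose $\dim W<|S'|(d-1)$. The block directions of those vectors of $W$ that have no zero block then form a null set in the product of the $|S'|$ spheres. There are finitely many pairs $(Z,S')$, and the $\mathbf e_i$ are independent of $\mathbf A$. So, almost surely, (11) has no solution in this case.

Otherwise, consider

$$E=\{(\mathbf v_i/\omega_i)_{i\in U}:\mathbf v\in V,\ \mathbf v_i=\omega_i\mathbf e_i\text{ on }S'\}.$$

This set is empty, or it is an affine space of dimension $D\le M-|Z|d-|S'|(d-1)$. In the latter case,

$$D/d\le|U|-J+L/d\le|U|-\Lambda-\gamma L.$$

By (10) and Fact 2, except with probability $e^{-\gamma^2L/2}\le\alpha$,

$$\sum_{i\in U}(2\pi_{i,t}-\pi_{i,t}^2)=|U|-\sum_{i\in U}(1-\pi_{i,t})^2\ge|U|-\Lambda-\gamma L/2.$$

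Condition on the matrix, the scheme and $\mathbf z^{(1)},\dots,\mathbf z^{(t-1)}$. This fixes $U$ and $E$, while layer $t$ and its directions are distributed on $U$ as in Lemma 4. That lemma, with $\beta=\gamma/2$, gives

$$\mathbb P(\mathcal F_{t-1}\cap\mathcal C_t)\le2\alpha.$$

*Choice of $\sigma_t$.* Work on $\mathcal F_{t-1}\setminus\mathcal C_t$, and put $\mathbf x_k=\bar{\mathbf x}^{(t-1)}+\mathbf z^{(t)}/k$.

In each iteration before $t$, adding some null vector to $\bar{\mathbf x}^{(t-1)}$ strictly lowers the objective. By (R1), the same vector lowers the objective at $\mathbf x_k$ for all large $k$.

Suppose $\mathbf x_k$ were reached in iteration $t$ for infinitely many $k$. Its support and block directions do not depend on $k$, and its weights converge to $\boldsymbol\omega$ by (R1). The certificates (2) would be bounded, and a limit point would satisfy (11). This is excluded.

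Thus, almost surely on $\mathcal F_{t-1}\setminus\mathcal C_t$, the signal $\mathbf x_k$ is not reached in iterations $1,\dots,t$ once $k$ is large. By Fatou's lemma, some deterministic choice $\sigma_t=1/k$ loses at most a further $\alpha$ in probability. This completes the induction, and $\bar{\mathbf x}^{(j)}$ is the required signal. ∎

### D. Regularity of the Square-Root Algorithm

*Theorem 3:* Let $\delta_j(\mathbf p)<\delta<1$. For Lebesgue-almost every $\mathbf A$, Algorithm 1 is a regular scheme.

*Proof:* The weights are determined by the orders chosen in Step (b). They therefore belong to a finite set that does not depend on $(\mathbf A,\mathbf y)$. Each member has more than $J$ positive entries, so its zero set satisfies $|Z|d<M$. For almost every $\mathbf A$, any $M$ columns are independent, which gives (R2).

Fix one such $\boldsymbol\omega$ and a support $S$. We prove three properties for almost every pair $(\mathbf A,\bar{\mathbf x})$ such that $\bar{\mathbf x}$ has support $S$ and is not a minimizer.

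*1) The minimizer $\hat{\mathbf x}$ is unique.* For a fixed pair, the optimal value is concave in the positive weights, and hence differentiable almost everywhere. The block norms outside $Z$ of any minimizer form a supergradient. At a point of differentiability, all minimizers therefore have the same such norms. Applying this to midpoints shows that all minimizers agree outside $Z$. By (R2), they agree everywhere.

By Fubini's theorem, some weight vector with zero set $Z$ gives uniqueness for almost every pair. Rescaling the blocks of the signal, and inversely the columns of $\mathbf A$, turns that weight vector into $\boldsymbol\omega$ and preserves null sets.

*2) The minimizer has at most $J$ zero blocks.* Otherwise its support $T$ has $|T|d<M$. If $S\subseteq T$, independence of the columns gives $\hat{\mathbf x}=\bar{\mathbf x}$. If $S\not\subseteq T$, the condition $\mathbf A\bar{\mathbf x}\in\operatorname{range}\mathbf A_T$ confines $\bar{\mathbf x}$ to a proper subspace.

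*3) The positive scores are distinct.* Consider the pairs whose minimizer is unique, differs from $\bar{\mathbf x}$, and has two equal positive scores. This set is semialgebraic, so it is null unless it has an interior point.

Take such a point and a certificate $\mathbf v$. Then $\langle\mathbf v,\bar{\mathbf x}\rangle=\langle\mathbf v,\hat{\mathbf x}\rangle>0$. Rescale the blocks of $\hat{\mathbf x}$ slightly to obtain $\hat{\mathbf x}'$ with distinct positive scores, and put

$$\bar{\mathbf x}'=\frac{\langle\mathbf v,\hat{\mathbf x}'\rangle}{\langle\mathbf v,\bar{\mathbf x}\rangle}\bar{\mathbf x},\qquad\boldsymbol\eta=\hat{\mathbf x}'-\bar{\mathbf x}',\qquad\mathbf A'=\mathbf A\Big(\mathbf I-\frac{\boldsymbol\eta\boldsymbol\eta^\top}{\|\boldsymbol\eta\|^2}\Big).$$

Then $\mathbf A'\boldsymbol\eta=\mathbf 0$, and $\mathbf v\in\operatorname{row}(\mathbf A')$ because $\mathbf v\perp\boldsymbol\eta$. By (2), $\hat{\mathbf x}'$ is a minimizer for $(\mathbf A',\bar{\mathbf x}')$. This pair is arbitrarily close to the interior point, a contradiction.

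By Fubini's theorem, for almost every $\mathbf A$ these properties hold for almost every signal, simultaneously for the finitely many choices of $\boldsymbol\omega$ and $S$.

Now suppose that $\boldsymbol\omega^{(t)}$ is constant near $\mathbf y=\mathbf A\bar{\mathbf x}$, and that $\bar{\mathbf x}$ is not reached in iteration $t$. By 1) and Fact 3, the scores are continuous at $\mathbf y$. By 2), the blocks with zero score have total weight below $J$, so near $\mathbf y$ they all receive $f_i=1$, whatever their order. By 3), the order of the other blocks is locally constant. Hence $\boldsymbol\omega^{(t+1)}$ is constant near $\mathbf y$, and (R1) follows by induction. ∎

## V. Evaluation of the Trade-off

### A. No A Priori Information

When every $p_i$ equals $\epsilon$, the first iteration of Algorithm 1 is standard ℓ₂/ℓ₁ minimization. Solving $\delta=\delta_j$ for $j$ gives the following consequence of Theorems 1–3.

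*Corollary 1:* Fix $0<\epsilon<\delta<1$ and an integer $j\ge1$, and put

$$j^*=\log_2\frac{\ln(1-\delta)}{\ln(1-\delta)-\ln(1-\epsilon)}.$$

For every sufficiently large fixed $d$, the following hold as $L\to\infty$ with $M/N\to\delta$ and $p_i=\epsilon$.

- If $j>j^*$, a regular $j$-iteration scheme with a Gaussian matrix recovers each $\mathbf p$-signal with probability tending to one.
- If $j<j^*$, every matrix and every regular $j$-iteration scheme fail on some $\mathbf p$-signal with probability tending to one.

For fixed $\epsilon$, a relative overhead $\eta\to0$ above the Wu–Verdú limit thus costs $\log_2(1/\eta)+O(1)$ programs in the long-block limit. Table I evaluates the formula; it is not a simulation.

**TABLE I.** Critical number of measurements per non-zero entry, $\delta_j/\epsilon$

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ |
|---|---|---|---|---|---|
| $\epsilon=0.25$ | 1.750 | 1.274 | 1.121 | 1.057 | 1.028 |
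| $\epsilon=0.10$ | 1.900 | 1.311 | 1.134 | 1.063 | 1.031 |
| $\epsilon\to0$ | 2 | 4/3 | 8/7 | 16/15 | 32/31 |

The rapid early gain agrees qualitatively with the experiments in [1]. The layered signals of Theorem 2 are also consistent with the slower support detection reported there for decaying block norms.

### B. With A Priori Information

In [1], a block reported active with reliability $\mathcal R<1$ starts with weight $1-\mathcal R$, whatever the number of iterations. Algorithm 1 starts with weights proportional to

$$(1-p_i)^{2^{j-1}/(2^j-1)}.$$

For $j=1$ the exponent is $1$. This agrees with the choice in [1] when the unreported blocks are rarely active, and with the long-block limit of the weights in [7]. For larger budgets the exponent is $2/3,4/7,\dots$, decreasing to $1/2$. The algorithm thus relies less on the prior at the start when it has more iterations available.

## VI. Conclusion

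For long blocks and worst-case amplitudes, $\delta_j(\mathbf p)$ is the optimal undersampling ratio of $j$ weighted ℓ₂/ℓ₁ programs, over all sensing matrices and all regular reweighting schemes. A Gaussian matrix and a square-root update attain it.

The block length required in Theorem 1 is far above practical values, and we have not optimized it. The variances in Theorem 2 depend on the scheme, and we give no bound on their ratios. The exact trade-off for short blocks, for bounded dynamic range and for noisy measurements is not determined here.
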